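# Agglomerative clustering with linearly many row reads needs nearly quadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the memory which exact hierarchical, agglomerative clustering needs when the dissimilarity matrix of $N$ points is read-only and is read one row at a time. For single linkage, $N$ row reads and $O(N)$ words suffice. We show that nothing comparable is possible for the other six standard schemes. Our results are: (1) Any algorithm for complete, average, weighted, Ward, centroid or median linkage which makes $kN$ row reads needs $N^2/(2^k\log N)^{O(1)}$ bits. This bound is unconditional, and it allows adaptively chosen rows, randomization and unlimited computation. (2) With $N^{2-\varepsilon}$ bits, $\Omega(N\log N)$ reads are therefore necessary, even if the dendrogram has logarithmic height. (3) For such dendrograms and the first four schemes, a variant of the nearest-neighbor-chain algorithm attains this number of reads with nearly linear memory.

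## 1 Introduction

Agglomerative clustering builds a tree on $N$ points by repeatedly joining two closest clusters. For the seven standard schemes, the running time on a general dissimilarity matrix has long been known to be $\Theta(N^2)$ (Eppstein, 2000). Much less is known about memory, although memory often decides how large a data set can be processed.

The comparison of algorithms by Müllner (2011) shows a sharp divide. The single linkage algorithms of Rohlf (1973) and Sibson (1973) look at each row of the matrix once and keep $O(N)$ numbers. The algorithms recommended for the other six schemes keep a working copy of the whole matrix. The CLINK algorithm of Defays (1977) is often credited with closing this gap for complete linkage, but Müllner points out that it computes a different hierarchy. This leaves the question of whether a correct algorithm of this kind exists.

Linear-memory algorithms are known when a cluster can be replaced by a small object such as its centroid (Eppstein, 2000; Chan, 2020). Otherwise one can recompute cluster dissimilarities and cache some of them (Yu et al., 2021). The known hardness results concern other questions:

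- conditional time bounds for vectors, sparse graphs and dynamic inputs (Abboud et al., 2019; Bateni et al., 2024; Tseng et al., 2022);
- parallel depth (Dhulipala et al., 2022);
- streaming optimization of Dasgupta's objective (Assadi et al., 2022).

We know of no earlier superlinear memory bound for the standard schemes against algorithms which may return to the input in an order of their choice.

This paper contributes the following:

- We prove that $O(N)$ row reads force $N^2/(\log N)^{O(1)}$ bits of memory for each of the six schemes other than single linkage. Up to logarithmic factors, the working copy cannot be avoided.
- For dendrograms of logarithmic height and the complete, average, weighted and Ward schemes, we show that the optimal number of reads is $\Theta(N\log N)$. This holds for every memory size from nearly linear up to $N^{2-\varepsilon}$.
- We give a round-by-round argument against adaptive algorithms with bounded memory. It works although the output is much shorter than the memory and, for complete linkage, can be verified with one read of each row.

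The scope has two limits. First, the unit of access is a row. This covers the algorithms compared by Müllner, as well as CLINK, and it is the natural cost measure for a matrix stored by rows on disk. We do not obtain a superquadratic bound for algorithms which are charged per entry. Second, the bounds are asymptotic, and the constants are large.

Section 2 fixes the schemes and the access model. Section 3 contains the lower bound and Section 4 the matching algorithm. Section 5 relates the result to other models, and Section 6 concludes.

## 2 Clustering schemes and the access model

Logarithms are binary, and $[u]=\{0,\dots,u-1\}$.

### 2.1 Input and output

The input is a symmetric matrix $d$ with nonnegative entries and zero diagonal. The *primitive algorithm* starts from singletons and joins a closest pair of clusters $N-1$ times. Following Müllner, we call its list of merges a *valid dendrogram*, however ties were broken. The *height* of a dendrogram is the largest number of edges on a path from a leaf to the root.

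In complete linkage, the dissimilarity of two clusters is the largest entry between them. Five further schemes use the update

$$D(I\cup J,Q)=\alpha_I D(I,Q)+\alpha_J D(J,Q)-\beta D(I,J).\tag{1}$$

The coefficients are listed below, where $n_I=|I|$ and $\alpha_J$ is symmetric to $\alpha_I$.

| Scheme | Initial $D$ | $\alpha_I$ | $\beta$ |
|---|---|---|---|
| average | $d$ | $n_I/(n_I+n_J)$ | $0$ |
| weighted | $d$ | $1/2$ | $0$ |
| Ward | $d^2$ | $(n_I+n_Q)/(n_I+n_J+n_Q)$ | $n_Q/(n_I+n_J+n_Q)$ |
| centroid | $d^2$ | $n_I/(n_I+n_J)$ | $n_In_J/(n_I+n_J)^2$ |
| median | $d^2$ | $1/2$ | $1/4$ |

We refer to these five and complete linkage as *the six schemes*.

### 2.2 Row algorithms

**Definition.** A *row algorithm* has a memory of $S\ge1$ bits. In each step, called a *read*, it chooses a point $p$ as a function of the memory and the step number, and it receives the whole row $d(p,\cdot)$. It then replaces the memory by an arbitrary function of the old memory, the step number and the row. It may also append merges to a write-only output. A randomized row algorithm is a probability distribution over such algorithms.

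The current row, the random bits and all computation within a step are free. The memory may hold any encoding of what has been read.

## 3 The lower bound

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for each of the six schemes and all $N\ge2$, $k\ge1$. Suppose that a randomized row algorithm makes at most $kN$ reads and, on every input, returns the merges of a valid dendrogram with probability at least $1/N$. Then*

$$S\ \ge\ \frac{N^2}{(2^k\log N)^{c_0}}.$$

*This remains true if the algorithm only has to succeed on inputs whose entries are integers with $(\log N)^{O(1)}$ bits and whose valid dendrograms have height at most $3\log N$.*

The hard inputs make the clustering pass through $\Theta(k)$ levels. At each level, clusters are paired according to a permutation. The entries between partners are spread over a constant fraction of all rows. They are hashed into the permutation for the next level, and the clustering process itself carries out the hashing.

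By the time an algorithm learns a permutation, it should have forgotten the entries which that permutation selects, so it must read many rows again. The difficulty is that the permutation is a function of data which the algorithm may already have read in full. It is therefore not evident that the permutation is independent of what was remembered.

Section 3.1 defines the process abstractly, Section 3.2 realizes it by a dissimilarity matrix, and Section 3.3 proves that it is hard.

Besides Chernoff's bound, we use the inequality of McDiarmid (1989). If $Z$ is a function of independent variables, and changing the $i$-th variable changes $Z$ by at most $c_i$, then a deviation of at least $a$ from the mean, in a given direction, has probability at most $\exp(-2a^2/\sum c_i^2)$.

### 3.1 A merging process

At the expense of $c_0$, we may assume that $k$ is an integer and larger than any absolute constant we need. Put $L=64k$, and let $K$ be the least power of two with

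$$K\ge 2^{L+5}\log N.$$

Assume for now that $K^{200}\le N$. Let $u$ be the largest power of two with $n:=K^{25}u\le N/2$. Then $n>N/4$ and $u\ge K^{174}$. Further, put

$$v=u/K,\qquad \ell=uK,\qquad \theta=K^{-6}.$$

**Points and cells.** There are $n$ *data points* $(\lambda,i)$, where $\lambda\in[K^{25}]$ is the *lane* and $i\in[u]$. For $0\le j\le L$, cut the lanes into consecutive intervals of length $2^jK^5$, called *$j$-groups*. There are $m_j=K^{20}/2^j$ of them.

For $j\ge1$, a $j$-group $f$ has a left half $f^-$ and a right half $f^+$, which are $(j-1)$-groups. Each lane $\lambda\in f^-$ has the partner $\lambda'=\lambda+2^{j-1}K^5$ in $f^+$. The pairs $\{(\lambda,a),(\lambda',b)\}$ with $a,b\in[u]$ are the *cells of layer $j$*. They form one $u\times u$ matrix for each left lane. Different layers have no cell in common.

The random input $x$ gives every cell an independent bit, which is $1$ with probability $\theta$. We write $\mu$ for this product distribution on any set of cells.

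**Hashing.** The next lemma provides the hash function. Part (b) is the usual construction of resilient functions from codes (Chor et al., 1985).

**Lemma 2.** *Let $1\le j\le L$, $m=m_j$ and $w=2\ell/m$. There are maps*

$$H:\{0,1\}^u\to\{0,1\}^w,\qquad \Gamma:(\{0,1\}^w)^m\to\{0,1\}^\ell,$$

*and a map $q$, independent of $j$, from $\{0,1\}^\ell$ to the permutations of $[u]$, with these properties.*

*(a) If at least $v/2$ coordinates of $a$ are independent bits of mean $\theta$ and the others are constant, then every value of $H(a)$ has probability at most $2^{1-w+w/K^3}$.*

*(b) If any $m/2$ arguments of $\Gamma$ are fixed, then $\Gamma$ is a bijection in the remaining arguments.*

*(c) For uniform $y$, every value of $q(y)$ has probability at most $e/u!$.*

*(d) The map $(a_1,\dots,a_m)\mapsto q(\Gamma(H(a_1),\dots,H(a_m)))$ has a Boolean circuit of size $O(muK^4)$ and depth $(\log N)^{O(1)}$.*

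*Proof.* (a) We have $uK^{-19}\le w\le uK^{-18}$. Put $\sigma=K^{-8}$ and $\eta=K^{-3}$. Choose a $w\times u$ matrix $H$ over $\mathbb F_2$ whose entries are independently $1$ with probability $K^4/w$. For $\xi\in\mathbb F_2^w$, let $b(\xi)$ be the average of $(-1)^{\langle\xi,h\rangle}$ over the columns $h$.

If $\xi$ has weight at least $\eta w/4$, then $b(\xi)$ has mean at most $e^{-K/2}\le\sigma/4$. It exceeds $\sigma/2$ with probability at most $\exp(-\sigma^2u/32)<2^{-w-2}$. By a union bound and Markov's inequality, we can fix $H$ with at most $2K^4u$ ones and with $b(\xi)\le\sigma/2$ for all such $\xi$.

Any $\sigma u$ columns of $H$ have rank at least $(1-\eta)w$. Otherwise their annihilator $U$ has dimension greater than $\eta w$. The mean of $b$ over $U$ is the fraction of columns which $U$ annihilates, so it is at least $\sigma$. On the other hand, a uniform element of $U$ has $\dim U$ coordinates which are independent and uniform. Its weight is below $\eta w/4$ with probability at most $e^{-\eta w/8}<\sigma/2$. The mean of $b$ over $U$ is thus less than $\sigma$, a contradiction.

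A bit of mean $\theta$ can be generated as a uniform bit with probability $2\theta$ and as zero otherwise. In the situation of (a), the expected number of uniform bits is at least $\theta v=K\sigma u$. There are fewer than $\sigma u$ of them with probability at most $e^{-\theta v/8}\le2^{-w}$. Together with the rank bound, this gives (a).

(b) Regard the arguments $z_1,\dots,z_m$ as vectors over $\mathbb F_{2^K}$, choose distinct field elements $\gamma_1,\dots,\gamma_m$, and let

$$\Gamma(z_1,\dots,z_m)=\Big(\sum_f\gamma_f^{\,i}z_f\Big)_{0\le i<m/2}.$$

The claim holds because square Vandermonde matrices with distinct nodes are invertible.

(c) Read $y$ as $u$ keys of $K$ bits. Let $q(y)$ send $i$ to the rank of the $i$-th key, with ties broken by index. A given permutation arises from at most $\binom{2^K+u-1}{u}$ strings. Since $2^K\ge u^2$, its probability is at most $(1+u/2^K)^u/u!\le e/u!$.

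(d) The copies of $H$ need $O(muK^4)$ gates. The map $\Gamma$ needs $O(m^2w/K)$ field additions and multiplications by constants, hence $O(muK^2)$ gates. Two sorting networks of size $O(u\log^2u)$ and depth $O(\log^2u)$ (Batcher, 1968) compute the ranks with $O(uK^3)$ gates. Sums and comparisons are evaluated by balanced trees. ∎

**The process.** We define clusters $A_j(f,i)$ for each $j$-group $f$ and each $i\in[u]$. Such a cluster contains exactly one point from each lane of $f$. Start with $A_0(f,i)=\{(\lambda,i):\lambda\in f\}$ and with the identity permutation $q_1$. Level $j=1,\dots,L$ has three steps.

1. Form $A_j(f,i)=A_{j-1}(f^-,i)\cup A_{j-1}(f^+,q_j(i))$.
2. For $\lambda\in f^-$, the two points of $A_j(f,i)$ in the lanes $\lambda$ and $\lambda'$ form the *active cell* $\langle\lambda,i\rangle$. Let $a_j(f,i)$ be the OR of the bits of these active cells over all $\lambda\in f^-$.
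3. With the maps from Lemma 2, compute $z_f=H(a_j(f,\cdot))$, then $y_j=\Gamma((z_f)_f)$, and then $q_{j+1}=q(y_j)$.

The active cells of level $j$ partition the data points into $n/2$ pairs. Which cells are active depends only on the layers below $j$.

Theorem 1 follows from two propositions about this process.

**Proposition 3.** *There are dissimilarity matrices $d_x$ on a fixed set of $N$ points, which includes the data points, with these properties.*

*(a) The row of a point depends only on the bits of the cells which contain that point.*

*(b) All valid dendrograms of $d_x$ under the six schemes have the same clusters and height at most $3\log N$. The clusters determine $y_L$.*

*(c) The entries are integers with $(\log N)^{O(1)}$ bits.*

**Proposition 4.** *Run a deterministic row algorithm with at most $2N^2/K^{120}$ bits for $Ln/16$ reads on $d_x$, where $x\sim\mu$. Any fixed function of its final memory equals $y_L$ with probability less than $1/N$.*

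*Proof of Theorem 1.* Suppose that $K^{200}\le N$ and $S\le N^2/K^{120}$. Fix the random choices so that the algorithm succeeds with probability at least $1/N$ over $x$. Keep the output merges in memory. This costs $O(N\log N)$ further bits, which is less than $N^2/K^{120}$. Since $kN<4kn=Ln/16$, we can pad the algorithm to exactly $Ln/16$ reads. By Proposition 3, its final memory determines $y_L$ whenever it succeeds. This contradicts Proposition 4.

Hence $S>N^2/K^{120}$ if $K^{200}\le N$. Otherwise $S\ge1>N^2/K^{400}$. Since $K<2^{64k+6}\log N$, the theorem follows in both cases. ∎

### 3.2 Realization by a dissimilarity matrix

In this section we prove Proposition 3. We first construct an integer matrix $\tau$ for complete linkage and then transform it for the other schemes. That agglomerative clustering can simulate circuits is known for average linkage on graphs (Dhulipala et al., 2022). Here the circuit must also read dissimilarities between large clusters and direct their further merges.

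**Stages.** Every point $p$ has a stage $\rho(p)\ge1$ in which it *retires*. One point has $\rho(p)=\infty$. Stage $s$ comprises the merges at the values $5s,\dots,5s+3$. Level $j$ is merged in stage $s_j$, and the closing part of the construction begins with stage $s^*$. The default entry is

$$\tau(p,p')=5\min\{\rho(p),\rho(p')\}+4.$$

There are three kinds of exceptions.

- A *link of rank* $r\in\{0,1,2,3\}$ from $p$ to $p'$, where $\rho(p)\le\rho(p')$, has the value $5\rho(p)+r$. It belongs to stage $\rho(p)$.
- A *conflict* has the value $5s^*$. At least one of its points retires before stage $s^*$.
- A cell of layer $j$ with bit $1$ has the value $5s_j+3$, which overrides a link. Its point in the right half retires no later than stage $s_j$.

Stages, links and conflicts will not depend on $x$. This gives (a).

We maintain the invariant that at the start of stage $s$, every cluster contains exactly one point with $\rho\ge s$, its *leader*. Entries between leaders are then at least $5s$. Default entries and links at a retired point are below $5s$. So the dissimilarity of two clusters is the maximum of the entry between their leaders and of all conflicts and $1$-cells between the clusters.

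In the construction below, this maximum can be at most $5s+3$ only if the leaders are joined by a link of stage $s$. To preserve the invariant, we check that each cluster with a retiring leader joins a cluster whose leader stays.

**Plain stages.** A plain stage has pairwise disjoint links of rank $0$, each from a retiring leader to a leader which stays. We use such stages only where no conflict or $1$-cell between the linked clusters exceeds the value of the link. Exactly the linked pairs are then joined. The first $5\log K$ stages are plain and build the clusters $A_0(f,i)$ as balanced trees. The leader of $A_j(f,i)$ will always be its point in the first lane of $f$.

**Circuits.** A *bin* is an auxiliary leader together with its cluster. A *token* is an auxiliary point with a link of rank $0$ to a first bin and a link of rank $1$ to a second bin. Both bins retire later than the token, and tokens of the same stage use disjoint bins. The token enters its first bin unless that bin contains a point in conflict with it. In that case it enters its second bin, which will never contain such a point at that time.

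Write the circuits with NOR gates of fan-in and fan-out at most two. This changes their size by a constant factor and keeps the depth polylogarithmic. A gate without inputs is true.

- Each gate has a bin and a *gate token*. The first bin of this token is the bin of the gate, and its second bin is a private spare bin.
- Each wire is a token whose first bin is that of its source gate and whose second bin is that of its target.
- The gate token is in conflict with the incoming and outgoing wires of its gate. It is scheduled after the former and before the latter.

The gate token enters the bin of its gate exactly if no incoming wire has arrived there. An outgoing wire reaches its target exactly if the gate token is in the bin of the gate. By induction, a wire reaches its target exactly if it carries the value true.

**Pairing the clusters.** Suppose that a circuit has computed $q_j$; for $j=1$ it consists of constants. For each $j$-group $f$ and each $i$, provide an *address bin*. It is the target of $2\log u$ wires, one for each statement "bit $b$ of $q_j(i)$ equals $c$". This wire is in conflict with the leader of $A_{j-1}(f^+,i')$ whenever bit $b$ of $i'$ differs from $c$.

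A plain stage then attaches the address bin to the cluster of $A_{j-1}(f^-,i)$. That cluster is now in conflict with every cluster of $f^+$ except number $q_j(i)$. Conflicts from earlier levels do not run between the two halves.

**Reading the bits.** In stage $s_j$, the leaders of $f^+$ retire, and each has a link of rank $0$ to every leader of $f^-$. For each $i$, a new point called the *probe* also retires in this stage. It has

- a link of rank $1$ to the leader of $A_{j-1}(f^-,i)$,
- a link of rank $2$ to the bin of a new gate, with whose gate token it is in conflict,
- links of rank $3$ to all leaders of $f^+$.

The only cells between the left cluster $i$ and the right cluster $q_j(i)$ are the active cells $\langle\lambda,i\rangle$. There are two cases.

- If $a_j(f,i)=0$, the two clusters join at $5s_j$. The probe is then at distance $5s_j+3$ from their union, so it enters the bin at $5s_j+2$. The leader of the bin keeps it away from all other clusters in this stage.
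- If $a_j(f,i)=1$, the two clusters are at distance $5s_j+3$. The probe joins the left one at $5s_j+1$, and the result joins the right one at $5s_j+3$.

In both cases the data points of the new cluster are $A_j(f,i)$. The probe acts as the only incoming wire of its gate, so this gate has the value $a_j(f,i)$. These gates feed the circuit of Lemma 2(d), which computes $q_{j+1}$.

**Completion and counting.** The number of auxiliary points is $O(\sum_jm_juK^4)=O(n/K)$, which is at most $n$. Pad with singletons to $N$ points. Starting with stage $s^*$, at most $\lceil\log N\rceil$ plain stages join all remaining clusters in a balanced tree. Conflicts do not obstruct these stages.

At every step, the closest pairs of clusters are pairwise disjoint, so the set of clusters is unique. The bit $a_L(f,i)$ is zero exactly if its probe and the leader of the corresponding bin form a cluster of size two. Thus the clusters determine $y_L$.

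A point takes part in at most $\log N$ merges inside a bin or in the initial stages, in at most three merges per level, and in the closing merges. As $L\le(\log N)/200$, the height is at most $3\log N$.

Gates of equal depth can share a stage. Their outgoing wires need $O(\log N)$ stages, since every bin meets $O(\log N)$ wires. All entries of $\tau$ are therefore at most $(\log N)^{O(1)}$.

**The other five schemes.** Let $\Lambda$ be the least power of two greater than $(4N)^{6\log N}$, and put $d_x=\Lambda^{\tau}$ off the diagonal. This gives (c) and does not affect complete linkage. The following argument applies to the schemes with $D=d^2$ after replacing $\Lambda$ by $\Lambda^2$.

Write $\tau(I,J)$ for the complete linkage value and $h(I)$ for the height of the subtree of $I$. We claim that every run of a scheme (1) on $d_x$ is a complete linkage run on $\tau$, and that any two current clusters satisfy

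$$(2N)^{-h(I)-h(J)}\ \le\ D(I,J)\,\Lambda^{-\tau(I,J)}\ \le\ 2^{h(I)+h(J)}.\tag{2}$$

This holds at the start. Suppose that it holds so far. Then all heights are at most $3\log N$. By (2) and the choice of $\Lambda$, a smaller value of $\tau$ implies a smaller value of $D$. So the next pair $I,J$ is also closest for $\tau$.

Let $Q$ be a third cluster, and put $t=\tau(I\cup J,Q)$ and $h=h(I\cup J)+h(Q)$. Since closest pairs are disjoint, $\tau(I,J)\le t-1$. In all five schemes, $1/N\le\alpha_I,\alpha_J\le1$ and $0\le\beta\le1$. Hence $D(I\cup J,Q)\le2\cdot2^{h-1}\Lambda^t$, and

$$D(I\cup J,Q)\ \ge\ \frac1N(2N)^{-(h-1)}\Lambda^t-2^{6\log N}\Lambda^{t-1}\ \ge\ (2N)^{-h}\Lambda^t.$$

This completes the induction and the proof of Proposition 3. ∎

### 3.3 Each level costs a linear number of reads

In this section we prove Proposition 4. Cutting a computation into segments and distributing them between two parties goes back to Alon and Maass (1988), Ajtai (2002) and Beame et al. (2003). We let the parties exchange roles at every level, as in pointer chasing (Nisan and Wigderson, 1993) and alternating extraction (Dziembowski and Pietrzak, 2007). The additional problem here is that the algorithm chooses its rows after it has learned the current permutation.

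Cut the $Ln/16$ reads into $L$ *phases* of $n/16$ reads, and cut each phase into *segments* of $u/K^4$ reads. There are at most $K^{30}$ segments. The *transcript* $\Pi_j$ lists the points whose rows are read in phases $1,\dots,j$, together with the memory at the end of each segment in these phases. It does not list the contents of the rows. The transcript $\Pi_0$ is empty. Since $N<4K^{25}u$, the number of bits in a transcript is at most

$$K^{30}\cdot\frac{2N^2}{K^{120}}+uK^{26}\ \le\ \frac{u^2}{K^{39}}.\tag{3}$$

Give each segment an independent, uniform color $0$ or $1$. This coloring $\chi$ is independent of $x$ and is used only in the analysis. A segment is *$j$-secret* if it lies before phase $j$ and has the color $j\bmod2$. No segment is both $(j-1)$-secret and $j$-secret.

**Windows.** Fix a level $j$ and write $m=m_j$. An active cell is *light* if the rows of its two points are not read in phase $j$ and are together read at most $L$ times before that phase. Each of the two conditions fails for at most $n/16$ active cells. So at least three quarters of the $n/2$ active cells are light, and at least half of the $j$-groups have a left lane with at least $u/2$ light cells. Let $G$ consist of the first $m/2$ such groups, and let $\lambda_f$ be the first such lane in $f\in G$. These choices depend only on $\Pi_j$ and on the layers below $j$.

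An index $i$ is *usable* for $f\in G$ if three conditions hold:

- the cell $\langle\lambda_f,i\rangle$ is light;
- in phases $1,\dots,j$, the rows of its two points are read only in $j$-secret segments;
- the cells $\langle\lambda,i\rangle$ with $\lambda\in f^-\setminus\{\lambda_f\}$ all have bit $0$.

By a *rectangle* we mean a $v\times v$ submatrix of one of the matrices of layer $j$. It involves $2v$ points.

Suppose that every $f\in G$ has at least $v$ usable indices. Then the active cells $\langle\lambda_f,i\rangle$ of the first $v$ usable indices span a rectangle $R_f$, the *window* of $f$. It contains exactly $v$ active cells, and their bits are $v$ of the coordinates of $a_j(f,\cdot)$. If some $f\in G$ has fewer usable indices, level $j$ has no windows.

**Lemma 5.** *Level $j$ has windows with probability at least $1-2m\,2^{-K}$.*

*Proof.* Given the layers below $j$, the bits $a_j(f,i)$ are independent and have mean at most $2^LK^5\theta\le1/8$. So except with probability $me^{-u/32}$, no group has more than $u/4$ ones. Fix such an input. For $f\in G$, at least $u/4$ indices satisfy the first and third conditions.

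Each of these indices satisfies the second condition with probability at least $2^{-L}$ over $\chi$. The expected number of usable indices is thus at least $2^{-L}u/4\ge8v$. Changing the color of a segment changes this number by at most the number of reads which the segment spends on the rows concerned. These bounds are at most $u/K^4$ each, and their sum is at most $Lu$. By McDiarmid's inequality, fewer than $v$ indices are usable with probability at most

$$\exp\!\Big(-\frac{2(7v)^2}{Lu^2/K^4}\Big)=\exp(-98K^2/L)\le2^{-K}.$$

A union bound over $f$ finishes the proof. ∎

**Views.** The *view* $V_j$ consists of $\chi$, the transcript $\Pi_j$, the positions of the windows of level $j$, and the bits of all cells outside these windows, in all layers.

For a rectangle $R$ of layer $j$, let $E(x,R)\subseteq\{0,1\}^R$ be the set of assignments which can replace $x_R$ without changing $\Pi_{j-1}$.

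**Lemma 6.**

*(a) Given $V_j$ and the bits in all windows other than $R_f$, the set $E=E(x,R_f)$ is determined, and $x_{R_f}$ has the distribution $\mu(\cdot\mid E)$.*

*(b) Let $j\ge2$, and let $R$ be a rectangle of layer $j$ such that no $(j-1)$-secret segment reads the row of one of its points. Then $E(x,R)$ is determined by $R$ and $V_{j-1}$.*

*Proof.* (a) The conditioning fixes $\Pi_{j-1}$ and all bits outside $R_f$, hence $E$. A replacement of $x_{R_f}$ from outside $E$ changes the view.

Consider a replacement from $E$. Phase $j$ starts with the same memory, and by Proposition 3(a) none of the rows which it reads has changed. So $\Pi_j$ is unchanged. The active cells, the set $G$ and the chosen lanes are then unchanged as well. Usability involves bits of layer $j$ only in lanes which were not chosen, so the windows stay the same. The replacements which preserve $V_j$ are therefore exactly those in $E$, and (a) follows since $\mu$ is a product distribution.

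(b) Let $x$ and $\tilde x$ give the same view $V_{j-1}$. They differ only in the windows of level $j-1$. A replacement on $R$ preserves $\Pi_{j-1}$ exactly if every segment before phase $j$, started with its recorded memory, makes its recorded reads and ends with its recorded memory. For each segment, this condition depends only on the contents of its recorded rows.

For a $(j-1)$-secret segment, these rows do not meet $R$. The condition thus holds for every replacement, both in $x$ and in $\tilde x$. For any other segment, these rows do not meet the windows of level $j-1$, so the condition is the same for $x$ and $\tilde x$. Hence $E(x,R)=E(\tilde x,R)$. ∎

We also need the density-restoring partition of Göös, Pitassi and Watson (2017), in a version for biased bits. Its use against stored information is similar to that by Coretti et al. (2018). Put $\delta=K^{-21}$.

**Lemma 7.** *Every set $E\subseteq\{0,1\}^R$ has a partition into parts $Y$, each with a set $F(Y)\subseteq R$, such that:*

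*(a) the bits in $F(Y)$ are constant on $Y$;*

*(b) for $B\subseteq R\setminus F(Y)$ and every assignment $\xi$ to $B$, we have $\mu(x_B=\xi\mid Y)\le2^{\delta|B|}\mu(x_B=\xi)$;*

*(c) for every $P$, the parts with $|F(Y)|>P$ have total measure at most $2^{-\delta P}$.*

*Proof.* Let $E'$ be the part of $E$ which is not yet covered. Choose an inclusion-maximal set $F$ for which some $\xi$ satisfies

$$\mu(x_F=\xi\mid E')\ge2^{\delta|F|}\mu(x_F=\xi).$$

The empty set qualifies, so $F$ exists. Split off $Y=E'\cap\{x_F=\xi\}$, put $F(Y)=F$, and repeat. A violation of (b) would allow $F$ to be enlarged. The displayed inequality also implies $\mu(E')\le2^{-\delta|F|}$. Applied to the first part with $|F|>P$, this gives (c). ∎

Fix this partition once and for all for every set $E$. Let $F(x,R)$ be the set $F(Y)$ for the part $Y$ of $E(x,R)$ which contains $x_R$. Informally, these are the cells of $R$ which the algorithm has remembered.

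We prove Proposition 4 through the following stronger statement.

**Proposition 8.** *Let $1\le j\le L$. Assign to every value of the view a list $\mathcal L(V_j)$ of at most $2^{\ell-v}$ strings. Then*

$$\Pr[y_j\in\mathcal L(V_j)]\le j\,2^{-K/2}.$$

*Proof.* We use induction on $j$. Put $P=u^2/K^6$.

**Step 1: few cells are remembered.** Fix a rectangle $R$ and the bits outside it. By (3), the sets $E(x,R)$ partition $\{0,1\}^R$ into at most $2^{u^2/K^{39}}$ classes. In each class, the parts with $|F|>P$ have measure at most $2^{-\delta P}=2^{-u^2/K^{27}}$. There are at most $K^{25}4^u$ rectangles. Hence, except with probability $2^{-K}$,

$$|F(x,R)|\le P\quad\text{for all rectangles }R\text{ of layer }j.\tag{4}$$

**Step 2: few remembered cells are active.** If $j=1$, then $E(x,R)$ is the whole cube and $F(x,R)$ is empty, so there is nothing to show.

Let $j\ge2$. Call a rectangle *admissible* if it satisfies the hypothesis of Lemma 6(b) and $|F(x,R)|\le P$. The view $V_{j-1}$ contains all of layer $j$. By Lemma 6(b), it therefore determines the admissible rectangles and their sets $F(x,R)$. It also determines the clusters $A_{j-1}(f,i)$, which depend only on the layers below $j-1$.

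Let $\mathcal L'$ be the set of strings $y$ for which the choice $q_j=q(y)$ would put at least $v/2$ active cells into $F(x,R)$ for some admissible $R$. This set is a function of $V_{j-1}$.

The active cells of a lane form the graph of $q_j$, up to known relabelings of rows and columns. By Lemma 2(c), any $v/2$ given cells of the lane are all active for at most a fraction $e(2/u)^{v/2}$ of the strings $y$. Thus

$$\frac{|\mathcal L'|}{2^\ell}\le K^{25}\binom uv^2\binom P{v/2}\,e\Big(\frac2u\Big)^{v/2}\le eK^{25}\Big((eK)^4\,\frac{4eP}{uv}\Big)^{v/2}=eK^{25}\Big(\frac{4e^5}{K}\Big)^{v/2}\le2^{-v}.$$

By the induction hypothesis, $y_{j-1}\in\mathcal L'$ has probability at most $(j-1)2^{-K/2}$.

Up to phase $j$, the rows of the points of a window of level $j$ are read only in $j$-secret segments. So under (4), every window is admissible. Since we took a union bound over all admissible rectangles, it does not matter that the windows depend on $q_j$.

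Call a window $R_f$ *good* if fewer than $v/2$ of its active cells lie in $F(x,R_f)$. With Lemma 5, we have shown that the windows exist and are all good, except with probability

$$(j-1)2^{-K/2}+(2m+1)2^{-K}.\tag{5}$$

**Step 3: the next string is unpredictable.** Consider a view $V_j$ with windows and a group $f\in G$. Condition on $V_j$, on the bits in the other windows, and on the part $Y$ of $E(x,R_f)$ which contains $x_{R_f}$. This decides whether $R_f$ is good. By Lemma 6(a), the bits in $R_f$ now have the distribution $\mu(\cdot\mid Y)$.

If $R_f$ is good, then between $v/2$ and $v$ coordinates of $a_j(f,\cdot)$ are bits of $R_f\setminus F(Y)$, and all other coordinates are constant. By Lemmas 7(b) and 2(a), every value of $z_f$ has conditional probability at most

$$\kappa:=2^{\delta v+1-w+w/K^3}.$$

Call a value of $z_f$ *heavy* if its probability exceeds $2^K\kappa$ when we condition only on $V_j$ and on the $z_{f'}$ with $f'\in G$, $f'<f$. There are at most $1/(2^K\kappa)$ heavy values, and the finer conditioning above determines which they are. Hence the probability that $R_f$ is a good window and $z_f$ is heavy is at most $2^{-K}$.

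Outside these events and those counted in (5), no $z_f$ is heavy. By the chain rule, the actual value of $(z_f)_{f\in G}$ then has probability, given $V_j$, at most

$$(2^K\kappa)^{m/2}=2^{-\ell+\ell/K^3+(\delta v+K+1)m/2}\le2^{-\ell+v/2}.$$

Here we used $wm/2=\ell$, and that each of $\ell/K^3$, $\delta vm/2$ and $(K+1)m/2$ is at most $v/K$.

The view determines $z_f$ for $f\notin G$. By Lemma 2(b), the actual value of $y_j$ therefore obeys the same bound. For each view, the strings in $\mathcal L(V_j)$ which obey this bound have total probability at most $2^{-v/2}$. Altogether,

$$\Pr[y_j\in\mathcal L(V_j)]\le(j-1)2^{-K/2}+(3m+1)2^{-K}+2^{-v/2}\le j\,2^{-K/2}.\qquad∎$$

*Proof of Proposition 4.* The final memory is part of $V_L$. Apply Proposition 8 to the list whose only element is the guess of the algorithm. The guess is correct with probability at most $L\,2^{-K/2}<1/N$. ∎

## 4 A matching algorithm for shallow dendrograms

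The nearest-neighbor-chain algorithm (Murtagh, 1985) keeps a stack of clusters and searches for a nearest neighbor of the top one. If the cluster below the top is a nearest neighbor, both are removed and joined. Otherwise a nearest neighbor is pushed. Every cluster is pushed at most once. For complete, average, weighted and Ward linkage, stably sorting the merges gives a valid dendrogram (Müllner, 2011, Section 3.2).

Bateni et al. (2024) bound the running time of this algorithm on a stored graph in terms of the height. A small cache gives a similar bound for row reads.

**Theorem 9.** *For these four schemes, a deterministic row algorithm which stores $O(N\log N)$ numbers computes a valid dendrogram with at most $3hN$ reads, where $h$ is the height of that dendrogram.*

*Proof.* The dissimilarities from a cluster $I$ to all current clusters can be computed from the $|I|$ rows of its members, using $O(N)$ numbers. This is clear for complete and average linkage. In weighted linkage, each point has the weight $2^{-\text{depth}}$ within its cluster. In Ward's scheme,

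$$D(I,J)=\frac2{n_I+n_J}\Big(\sum_{p\in I,\,p'\in J}d(p,p')^2-\frac{n_J}{n_I}W_I-\frac{n_I}{n_J}W_J\Big),$$

where $W_I$ is the sum of $d^2$ over the unordered pairs in $I$. We store $W_I$ for each current cluster, and the same identity yields $W_{I\cup J}$ at a merge.

Keep one buffer for each size class $\lfloor\log|I|\rfloor$. A buffer holds the dissimilarities from one cluster to all others, and it is updated after each merge. If the top cluster does not own the buffer of its class, load it with $|I|$ reads. First loads cost at most $\sum_I|I|\le hN$ reads, where the sum runs over all clusters except the root.

Suppose that $I$ is loaded again, and let $I'$ be the cluster which took its buffer. Since $I$ was on top at its previous load and has stayed on the stack, $I'$ was pushed afterwards and took the buffer at its first load. Charge the new load to $I'$. We have $|I|<2|I'|$, and each $I'$ is charged at most once. Repeated loads thus cost at most $2hN$ reads. ∎

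On the restricted inputs of Theorem 1, the stored numbers are rationals with $(\log N)^{O(1)}$ bits. The two theorems therefore meet.

**Corollary 10.** *Fix $0<\varepsilon<1$. With $N^{2-\varepsilon}$ bits, each of the six schemes needs $\Omega(N\log N)$ row reads. For complete, average, weighted and Ward linkage on the restricted inputs of Theorem 1, there is a constant $c_1$ such that the optimal worst-case number of reads is $\Theta(N\log N)$ throughout the range*

$$N(\log N)^{c_1}\le S\le N^{2-\varepsilon}.$$

*Proof.* For $S\le N^{2-\varepsilon}$, Theorem 1 gives $k\ge(\varepsilon/c_0)\log N-\log\log N$. Theorem 9 uses at most $9N\log N$ reads on the restricted inputs. ∎

## 5 Other models

**Rows in a fixed order.** Sibson's SLINK algorithm and CLINK read the rows in a prescribed order. For this restricted kind of access, a routine reduction suffices.

**Proposition 11.** *Suppose that an algorithm makes $r$ passes over the rows in a fixed order and, with probability at least $2/3$, computes a dendrogram with its merge dissimilarities under one of the six schemes. Then $rS=\Omega(N^2)$.*

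*Proof.* We may assume that $N$ is even. Let $p_1,p_2,\dots$ be the first half of the points and $p'_1,p'_2,\dots$ the second half. Put $d(p_i,p'_i)=1$, and $d(p_i,p'_j)=2$ for $i\ne j$. Given two sets $X,X'$ of index pairs, let $d(p_i,p_j)$ be $2$ if $\{i,j\}\in X$ and $3$ otherwise. Define $d(p'_i,p'_j)$ in the same way from $X'$.

Every scheme first joins each $p_i$ with $p'_i$. The next merge takes its least possible value exactly if $X$ and $X'$ intersect. Two parties who hold $X$ and $X'$ can simulate the algorithm with $O(r(S+\log N))$ bits of communication, or with $O(rS)$ bits if they only report whether that value was output. Set disjointness on a universe of size $\binom{N/2}{2}$ needs $\Omega(N^2)$ bits (Kalyanasundaram and Schnitger, 1992). For $S\ge\log N$ the first simulation gives the claim. For smaller $S$, each party instead buffers the at most $N-1$ merges it produces, and at the end they exchange the step numbers of these merges, at a cost of $O(N\log(rN))$ bits. ∎

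An adaptive algorithm decides this intersection problem by reading the rows of $p_i$ and $p'_i$ in succession. More generally, a proposed complete linkage dendrogram can be verified with $N$ reads and $O(N\log N)$ numbers. Traverse the tree with the larger child first, keep the entrywise maximum of the rows of each pending subtree, and compare every cluster with those which coexist with it.

Hence no argument which also applies to nondeterministic algorithms can prove Theorem 1. The method of Borodin and Cook (1982) does not apply either, since it needs an output longer than the memory.

**Euclidean inputs.** Adding a constant to all off-diagonal entries does not change the merges of complete, average or weighted linkage. The same holds for Ward's scheme if the constant is added to the squared entries. For a large constant, the matrix is close to that of a regular simplex and hence Euclidean. For these four schemes, the bound on $S$ thus holds for distance matrices of points in $\mathbb R^{N-1}$. For centroid and median linkage, we prove it only for general dissimilarities.

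**Single entries.** Step 2 of Proposition 8 uses that a window has about $v^2$ cells but can be described with $O(v\log K)$ bits. If an algorithm may read arbitrary single entries, the unread set need not contain such a rectangle. Whether complete linkage is possible in $O(N^2)$ time and $O(N)$ words in that model remains open.

## 6 Conclusion

Of the seven standard schemes, only single linkage can be computed with $O(N)$ row reads and substantially less than quadratic memory. For the other six, an algorithm which works by rows must either keep $N^{2-o(1)}$ bits or read the equivalent of the whole matrix $\Omega(\log N)$ times. In particular, CLINK cannot be made exact by choosing its rows more cleverly or by allowing a constant number of extra passes.

For shallow dendrograms and the four schemes of Section 4, the logarithmic factor is tight. For deep dendrograms the true number of reads may be polynomially larger. A proof of this would probably need new methods, since even for oblivious algorithms the published time-space bounds for explicit decision problems exceed the input length only by logarithmic factors (see Yu and Zhan, 2023).
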